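\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{problemstatement}{Problem Statement}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\act}[1]{\mathsf{#1}}
\newcommand{\go}{\act{go}}
\newcommand{\is}{\act{is}}
\newcommand{\audit}{\act{audit}}
\newcommand{\yes}{\act{yes}}
\newcommand{\no}{\act{no}}
\newcommand{\good}{\mathrm{good}}
\newcommand{\bad}{\mathrm{bad}}

\title{Liveness Does Not Guarantee Adaptation to\\ Randomized Environments with Bounded Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A game is $k$-transducer live if every environment with $k$ states can be defeated after every history that it can produce. Raju, Ehlers and Topcu showed that, for deterministic environments, this property is co-NP-complete and guarantees that a single controller defeats all of them. We ask whether the guarantee survives when the environment updates its state at random and the controller has to win almost surely.
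It does for parity games with colors in $\{0,1,2\}$. For $k$ in unary, liveness of such games is EXPTIME-complete, and it is co-NP-complete in the B\"uchi case.
The guarantee fails with the colors $1,2,3$. We construct a game that is live for all randomized $18$-state environments, and a one-parameter family of these environments, such that one controller can handle a set of parameters if and only if the set is countable.
With the same colors, both liveness and the existence of a controller are undecidable for every fixed $k\ge5$, although the game itself is finite, deterministic and fully observable.
\end{abstract}

\section{Introduction}

In reactive synthesis, a specification is turned into a game, and a controller is a strategy that wins against the environment. Many specifications cannot be met against an all-powerful environment but can be met against a simple one. Kupferman, Lustig, Vardi and Yannakakis~\cite{KLVY} therefore proposed to require correctness only against environments that are transducers with $k$ states, and they showed that the resulting problem is decidable.

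Raju, Ehlers and Topcu~\cite{RET} isolated a class of games in which such an environment can be explored without risk. A game is \emph{$k$-transducer live} if each $k$-state environment can still be defeated after any history. They proved that this property is co-NP-complete. They also proved that it lets the controller \emph{adapt}: one strategy defeats all $k$-state environments, by trying the finitely many candidates in turn.

Their motivating scenario is a robot that has to recharge in a workspace shared with a human. Now suppose that the human sometimes picks a lane at random, with a bias that the robot does not know. This behavior is simple, but no deterministic transducer describes it. It calls for a transducer with randomized transitions, and for a controller that wins with probability one. There is then a continuum of candidate environments, and observations no longer refute every wrong candidate. This leads to the question that we study. \emph{If every randomized $k$-state environment can be defeated after every history, can one controller adapt to all of them?}

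The answer depends on the winning condition, which played no role in the deterministic case. It is positive for parity games with colors in $\{0,1,2\}$, which include the B\"uchi and co-B\"uchi games. It is negative for the colors $1,2,3$, which express requirements such as ``recharge infinitely often and collide only finitely often''. In every live game, a controller can adapt to any \emph{countable} set of environments, for instance to all those with rational probabilities. We show that this is the most that liveness can promise. We give a live game and environments $T_\theta$, differing only in the bias $\theta\in(0,1)$ of one coin, such that every controller loses almost surely for all but countably many $\theta$.

Decidability changes at the same place, as Table~\ref{tab} shows. The table accounts for all parity conditions: a set of colors either can be compressed to a subset of $\{0,1,2\}$ or contains an even color between two odd ones.

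\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Colors & Liveness yields a controller & Deciding liveness & Deciding synthesis\\
\midrule
$\{1,2\}$ & yes & co-NP-complete & decidable\\
$\{0,1\}$, $\{0,1,2\}$ & yes & EXPTIME-complete & decidable\\
$\{1,2,3\}$ & not always ($k\ge18$) & undecidable ($k\ge5$) & undecidable ($k\ge5$)\\
\bottomrule
\end{tabular}
\caption{Games against randomized $k$-transducers. In the first two rows, the alphabets and $k$ (in unary) are part of the input. The last row holds for each fixed $k$ in the stated range.}
\label{tab}
\end{table}

A game together with one \emph{known} randomized transducer is a partially observable Markov decision process (POMDP). Almost-sure winning in POMDPs is undecidable in general~\cite{BGB}. Belly et al.~\cite{Rev} found the boundary between $\{0,1,2\}$ and $\{1,2,3\}$ for the class of weakly revealing POMDPs. We take from these works the idea of repeating an experiment with summable failure probabilities. In our setting, however, no probabilistic model is given. The adversary chooses both the transition structure and the probabilities, and only the number of states is prescribed.

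The closest undecidability result with unknown probabilities is due to Fijalkow, Gimbert, Horn and Oualhadj~\cite{FGHO}. They show that probabilistic automata having value~$1$ for all choices of probabilities cannot be recursively separated from those having value~$1$ for none. Their transition structure is given and grows with the instance. We reuse their device of routing random choices through a single transition and removing its bias as von Neumann did~\cite{vN}. Undecidability for a fixed number of states is known when the probabilities are part of the input~\cite{BC}. Our reduction needs a fixed structure and unknown probabilities at once. Like those of Freivalds~\cite{Fre} and of Condon and Lipton~\cite{CL}, it stores counters in exponents and compares them through the inequality of arithmetic and geometric means. Our result on countable sets extends the enumeration argument of~\cite{RET}. Ryabko and Hutter~\cite{RH} proved a result of the same kind for average rewards.

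Section~\ref{sec:prelim} introduces randomized transducers and liveness. Section~\ref{sec:adapt} contains the positive results. Section~\ref{sec:force} shows how a game can dictate the structure of its environment and determines the complexity of liveness in the decidable cases. Section~\ref{sec:sep} presents the live game that no controller wins, and Section~\ref{sec:undec} proves undecidability. Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}
\label{sec:prelim}

We use the game model of~\cite{RET}. The environment $P_1$ and the system $P_2$ have finite action sets $\Sigma$ and $\Gamma$, respectively.

\begin{definition}[Parity game]
A game $G=\langle V,\Sigma,\Gamma,E,\iota,F\rangle$ has a finite vertex set $V=V_1\uplus V_2$, an initial vertex $\iota\in V_1$, a coloring $F:V\to\mathbb N$, and a transition function $E$ that maps $V_1\times\Sigma$ to $V_2$ and $V_2\times\Gamma$ to $V_1$. A play is won by $P_2$ if the largest color seen infinitely often is even. B\"uchi games have colors in $\{1,2\}$, and co-B\"uchi games have colors in $\{0,1\}$.
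\end{definition}

After the opening action of $P_1$, a play consists of \emph{rounds} $(b,a)\in\Gamma\times\Sigma$. We call $a$ the \emph{answer} to $b$. A round leads from $v\in V_2$ to $E(E(v,b),a)$, and its color is the larger color of the two vertices entered. In our constructions we ignore the opening action and assign colors directly to rounds. Such a description becomes a game of polynomial size if each $P_2$ vertex stores the color of the last round and the $P_1$ vertices get the least color.

\begin{definition}[Randomized transducer]
A randomized $k$-transducer $T=\langle\Sigma,\Gamma,M,s,L,\eta\rangle$ has a set $M$ of $k$ states, an initial state $s$, a labeling $L:M\to\Sigma$, and a probability distribution $\eta(m,b)$ on $M$ for all $m\in M$ and $b\in\Gamma$. It opens with $L(s)$. On action $b$ in state $m$, it draws $m'$ from $\eta(m,b)$, moves to $m'$ and answers $L(m')$. The \emph{support} of $T$ is obtained by replacing each $\eta(m,b)$ with the set $\delta(m,b)$ of states that have positive probability.
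\end{definition}

The probabilities are arbitrary reals. Transducers with fewer states are covered by adding unreachable ones. A \emph{position} is a pair $(v,m)\in V_2\times M$. A \emph{path} is a sequence of positions connected by rounds that use transitions of positive probability. A position is \emph{reachable} if a path leads to it from $(E(\iota,L(s)),s)$.

A \emph{controller} maps the actions played so far to a distribution on $\Gamma$. It never sees the state of the transducer. It is \emph{pure} if it does not randomize. When started in a position, it sees only the subsequent rounds. A controller \emph{defeats} $T$ if the play from $\iota$ against $T$ is won by $P_2$ almost surely.

A history $a_0b_0a_1\dots b_{j-1}a_j$ is \emph{possible} for $T$ if $T$, on input $b_0\dots b_{j-1}$, outputs $a_0\dots a_j$ with positive probability. Such a history determines a vertex and a conditional distribution on $M$.

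\begin{definition}[Liveness]
A game is \emph{live for $T$} if, after every history that is possible for $T$, some controller wins almost surely from the resulting vertex and distribution. It is \emph{$k$-live} if it is live for every randomized $k$-transducer.
\end{definition}

If $T$ ranges over deterministic transducers only, this is $k$-transducer liveness, in the form established in the proof of \cite[Theorem~2]{RET}.

\begin{problemstatement}
If $G$ is $k$-live, does some controller defeat all randomized $k$-transducers? Given $G$ and $k$, can we decide whether $G$ is $k$-live (the \emph{liveness problem}) and whether such a controller exists (the \emph{synthesis problem})?
\end{problemstatement}

We use three standard facts. First, controllers are equivalent to random choices of pure controllers, and the correspondence does not depend on the environment (Kuhn's theorem~\cite{Aum}). Second, a Borel subset of $(\Gamma\times\Sigma)^\omega$ of positive probability contains a closed subset of positive probability. The third is L\'evy's form of the Borel--Cantelli lemma \cite[Theorem~12.15]{Wil}: for a filtration $(\mathcal F_i)$ and events $A_i\in\mathcal F_i$, almost surely, infinitely many $A_i$ occur if and only if $\sum_i\Pr(A_i\mid\mathcal F_{i-1})=\infty$.

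\section{Adapting in live games}
\label{sec:adapt}

A deterministic candidate for the environment can be dropped when it mispredicts an answer. For randomized candidates, we instead fix a closed set of winning plays and drop the candidate when the play leaves this set.

\begin{theorem}
\label{thm:countable}
Let $G$ be a parity game.
\begin{enumerate}
\item[(a)] $G$ is live for $T$ if and only if, from every reachable position, some controller wins against $T$ with positive probability.
\item[(b)] If $G$ is live for every member of a countable set $\mathcal T$ of randomized transducers, then one controller defeats all members of $\mathcal T$.
\end{enumerate}
\end{theorem}

\begin{proof}
A reachable position has positive conditional probability after some possible history. A controller that wins almost surely after that history also does so from the position. This proves the forward direction of (a).

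Now assume that every $T\in\mathcal T$ satisfies the condition in (a). For each $T\in\mathcal T$ and each position $(v,m)$ reachable for $T$, fix a controller $\sigma_{T,v,m}$ and a closed set $C_{T,v,m}$ of winning continuations from $v$ such that this set has probability $\varepsilon_{T,v,m}>0$ when $\sigma_{T,v,m}$ plays against $T$ from $(v,m)$. For each vertex $v$ that occurs here, fix a distribution $\pi_v$ that gives positive weight to every pair $(T,m)$ for which $(v,m)$ is reachable for $T$.

Our controller makes a sequence of attempts. In an attempt that starts at $v$, it draws $(T,m)$ from $\pi_v$. It follows $\sigma_{T,v,m}$ until the rounds of the attempt are no longer a prefix of a member of $C_{T,v,m}$, and then starts the next attempt.

Let $T\in\mathcal T$ be the actual environment. Given the whole past, including the current position $(v,m)$, a new attempt lasts forever with probability at least $\pi_v(T,m)\,\varepsilon_{T,v,m}$. This is bounded away from zero, since $T$ has finitely many positions. Thus, almost surely some attempt lasts forever. Its rounds then belong to the chosen closed set, and the play is won. The argument applies from every reachable position. It proves (b) and, with $\mathcal T=\{T\}$, the backward direction of (a).
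\end{proof}

For colors in $\{0,1,2\}$ we can remove the countability assumption, because only the support matters. Call a position \emph{calm} if some pure controller started there ensures that all rounds on all paths have color~$0$. We call such a controller a \emph{witness}. Calmness depends only on the support. By tracking the set of possible states, it reduces to a safety game on $V_2\times2^M$, so witnesses can be chosen finite-state.

\begin{theorem}
\label{thm:low}
Let $G$ have colors in $\{0,1,2\}$. Then $G$ is live for a randomized $k$-transducer $T$ if and only if
\begin{quote}
$(*)$ from every reachable position, some path contains a round of color $2$ or ends in a calm position.
\end{quote}
Moreover, one randomized finite-state controller defeats all randomized $k$-transducers for which $G$ is live.
\end{theorem}

\begin{proof}
Suppose that $(*)$ fails at a reachable position $x$. From a position that is not calm, every pure controller allows a path with a nonzero color. The space of pure controllers is compact, so there is a bound $\ell$ on the length needed, common to all such positions and controllers. Let $\beta$ be the least positive probability in $T$. From $x$, whatever the past and whatever the controller, the next $\ell$ rounds contain a nonzero color with probability at least $\beta^\ell$. Color $2$ never occurs. So the play is lost almost surely, and $G$ is not live for $T$ by Theorem~\ref{thm:countable}(a).

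For the remaining statements, consider the controller that repeats the following attempt.
\begin{enumerate}
\item Draw a number uniformly from $\{0,\dots,k|V|\}$ and play that many uniformly random actions. Let $v$ be the vertex reached.
\item Draw uniformly a support $S$ on the states $\{1,\dots,k\}$ and a state $m$. If $(v,m)$ is calm for $S$, follow a witness until a nonzero color occurs. Otherwise, play one arbitrary round.
\end{enumerate}
Let $T$ satisfy $(*)$. The paths in $(*)$ need at most $k|V|$ rounds. Hence there is an $\varepsilon>0$ such that, given any past, an attempt with probability at least $\varepsilon$ follows such a path and then guesses the support and the state correctly. In that case it contains color $2$ or lasts forever. So almost surely, color $2$ occurs infinitely often or some attempt lasts forever. In the latter case, eventually all colors are $0$. Thus the controller wins almost surely from every reachable position.
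\end{proof}

Both theorems remain valid, with the same proofs, if each $P_2$ vertex carries a nonempty set of \emph{permitted} actions to which paths and controllers are confined. This lets us treat games that are not live.

\begin{corollary}
The synthesis problem is decidable for games with colors in $\{0,1,2\}$.
\end{corollary}

\begin{proof}
For a history $\alpha$, let $B(\alpha)$ be the set of pairs $(S,m)$ such that the support $S$, on the states $\{1,\dots,k\}$, can produce $\alpha$ and end in $m$. This set can be updated round by round. Let $G'$ be the finite game obtained by recording it in the vertices of $G$. We show that a controller for $G$ exists if and only if some choice of permitted actions makes $G'$ $k$-live. There are finitely many choices and supports, so this can be tested using $(*)$.

If such a choice exists, Theorem~\ref{thm:low} provides the controller. Conversely, let $\sigma$ defeat all randomized $k$-transducers. Say that a history \emph{occurs} if it has positive probability under $\sigma$ against at least one of them. At a vertex of $G'$ reached by occurring histories, permit the actions that $\sigma$ may play after at least one of these histories. Elsewhere, permit everything.

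Fix $T$ with support $S$. We claim that for each reachable position $((v,B),m)$, we have $(S,m)\in B$, and $(v,B)$ is reached by an occurring history. This holds initially. For a further round $(b,a)$, choose an occurring history $\alpha$ that reaches $(v,B)$ and after which $\sigma$ may play $b$. Since $(S,m)\in B(\alpha)$, the history $\alpha ba$ occurs as well, and the claim follows by induction.

For such a position and a history $\alpha$ given by the claim, the play of $\sigma$ against $T$ produces $\alpha$ and is in state $m$ with positive probability. The continuation of $\sigma$ after $\alpha$ therefore wins almost surely from the position, and it uses only permitted actions. Theorem~\ref{thm:countable}(a) gives liveness.
\end{proof}

\section{Forcing the structure of the environment}
\label{sec:force}

Our lower bounds need games in which only environments with a prescribed support have a chance to win. As in~\cite{RET}, we make the environment use up its $k$ states. We identify these states by tests in the style of conformance testing~\cite{Chow}.

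\begin{definition}[Blueprint]
A \emph{blueprint} $S$ is a support with $k$ states $M$, labeling $L$ and transitions $\delta$, in which one state $z$ has a label $\yes$ that no other state has. Its actions include the following deterministic ones:
\begin{itemize}
\item $\go_q$ for $q\in M$, which sends every state to $q$;
\item $\is_q$ for $q\in M$, which exchanges $q$ and $z$ and fixes the other states;
\item $\audit$, which fixes every state.
\end{itemize}
A randomized $k$-transducer is a \emph{partial realization} of $S$ if, after renaming its states, it has labeling $L$ and each $\eta(q,b)$ is supported on a subset of $\delta(q,b)$. It is a \emph{realization} if all these subsets equal $\delta(q,b)$. Initial states are arbitrary.
\end{definition}

In $S$, the answer to $\is_q$ is $\yes$ exactly if the state was $q$. Call a sequence of at most three rounds \emph{forbidden} if $S$ cannot produce it from any state.

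\begin{lemma}
\label{lem:rigid}
Suppose that a randomized $k$-transducer $T$ is not a partial realization of $S$. Then from each of its states, some word of $k+2$ actions produces a forbidden sequence of consecutive rounds with positive probability.
\end{lemma}

\begin{proof}
Suppose that no such word exists from the state $m$. Let $N$ be the set of states reachable from $m$. Each is reachable in at most $k-1$ steps, so none can produce a forbidden sequence. For $q\in M$, let $N_q\subseteq N$ be the nonempty set of $\go_q$-successors of states in $N$.

The sequences of length one show that all states in $N_q$ have label $L(q)$. Those of length two show that they always answer $\is_q$ with $\yes$, and never do so for $\is_r$ with $r\ne q$. Hence the $k$ sets $N_q$ are disjoint. They are therefore singletons $\{m_q\}$ that exhaust the states of $T$.

If $b$ can lead from $m_q$ to $m_r$, then $T$ can produce $(\go_q,L(q))\,(b,L(r))\,(\is_r,\yes)$ from $m$. This sequence is not forbidden, so $r\in\delta(q,b)$. Thus $T$ is a partial realization.
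\end{proof}

A \emph{core} is a game with a distinguished $P_2$ vertex $h$, the \emph{hub}, such that a round with the action $\audit$ leads to $h$ from every other $P_2$ vertex. Given a blueprint, a core, an even color $e$ and an odd color $\chi$, we build a game $W$ with four parts.

\begin{enumerate}
\item \textbf{Demonstration.} The game starts here and runs through all triples $(q,b,r)$ with $r\in\delta(q,b)$. The \emph{script} asks $P_2$ to play $\go_q\,b\,\is_r$. If the third answer is $\yes$, the game moves to the next triple, or to the hub after the last one. Otherwise the triple is tried again. These rounds have color $e$. An action that departs from the script has color $e+1$ and restarts the current triple.
\item \textbf{Core.} The core is played as given, except for the action $\audit$ at the hub.
\item \textbf{Audit.} That action is followed by $k+2$ rounds in which $P_2$ may play anything, after which the game returns to the hub. All rounds of an audit, including the first, have color $\chi$. If a forbidden sequence occurs within the $k+2$ rounds, the game moves to the paradise instead.
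\item \textbf{Paradise.} All further rounds have color $e$.
\end{enumerate}
An audit only has to count rounds and remember the last two, so $W$ can be built in polynomial time.

\begin{lemma}
\label{lem:wrap}
Let $T$ be a randomized $k$-transducer.
\begin{enumerate}
\item[(a)] If $T$ is not a realization and the hub is reachable, then there is an $\varepsilon>0$ such that an audit with uniformly random actions reaches the paradise with probability at least $\varepsilon$, from every state.
\item[(b)] If $T$ is a realization, then the paradise is unreachable, and following the script leads to the hub almost surely. Under every controller, the winning plays that never reach the hub have probability zero.
\item[(c)] Suppose that for every realization, some controller wins almost surely from all positions $(h,m)$. Then $W$ is $k$-live.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A partial realization can pass the triple $(q,b,r)$ only if $\eta(q,b)$ gives positive probability to $r$. If it can reach the hub, it is thus a realization. So $T$ is not a partial realization, and Lemma~\ref{lem:rigid} applies.

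(b) A realization produces no forbidden sequence. Let $\beta$ be its least positive probability. Given any past, the probability that the next try follows the script and fails is at most $1-\beta$. Almost surely, a play that stays in the demonstration therefore departs from the script infinitely often, and it is lost.

(c) Fix any $T$ and a reachable position. Let $P_2$ follow the script in the demonstration, play $\audit$ in the core away from the hub, and finish any running audit. Every resulting play is won or reaches the hub. From the hub, $P_2$ wins with positive probability by (a) or by the hypothesis. Now apply Theorem~\ref{thm:countable}(a).
\end{proof}

\begin{theorem}
\label{thm:complexity}
For $k$ in unary, the liveness problem is co-NP-complete for B\"uchi games. It is EXPTIME-complete for co-B\"uchi games and for games with colors in $\{0,1,2\}$.
\end{theorem}

\begin{proof}
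There are exponentially many supports, and $(*)$ can be checked for each in exponential time. In a B\"uchi game no position is calm. A violation of $(*)$ can then be verified in polynomial time from a guessed support and position.

For co-NP-hardness, the reduction of \cite[Theorem~4]{RET} still works. Take a formula with $k$ variables and clauses $C_1,\dots,C_r$. In each of $r$ passes, $P_1$ must name one literal of every variable, in order, and the $j$th pass must satisfy $C_j$. Success leads to a sink of color $1$, and any failure leads to a sink of color $2$. A transducer that can succeed has exactly one state per variable, so its labels form a satisfying assignment. Conversely, a satisfying assignment gives a successful cyclic transducer. Hence the game is $k$-live exactly if the formula is unsatisfiable.

For EXPTIME-hardness, we use the following form of safety games with imperfect information, which is EXPTIME-hard~\cite{Reif,BD}. Given a support with actions $\Gamma_0$, initial state $q_0$ and a label $\bot$, is there a pure controller under which $\bot$ is never answered? By adding a fresh initial state, we may assume that $q_0$ has a label of its own, different from $\bot$. Add $q_0$ to every set $\delta(q,b)$. This does not change the answer, because a controller can start afresh when it sees that label. Extend the support to a blueprint, with $z$ fixed by $\Gamma_0$.

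The core has two $P_2$ vertices, $h$ and $h'$. The action $\go_{q_0}$ leads from $h$ to $h'$ with color $1$. At $h'$, a round with an action in $\Gamma_0$ and an answer other than $\bot$ stays at $h'$ and has color $0$. All other rounds lead to $h$ with color $1$. Build $W$ with $e=0$ and $\chi=1$.

If the safety instance is positive, $W$ is $k$-live by Lemma~\ref{lem:wrap}(c). Otherwise, fix a realization and a reachable hub position. A calm position reachable from there would have to be $(h',q)$ with $q\ne z$. The next round may lead to $q_0$, after which the witness would solve the safety instance. So there is no such calm position, and $(*)$ fails.
\end{proof}

\paragraph{Trial games.}
The next two sections use cores of a common shape. Let $\Sigma=\{\no,\yes\}$, and choose distinct states $q^+,q^-\ne z$ of a blueprint. Let $R$ be a regular language of words that begin with a $\go$ action and contain no further $\go$, $\is$ or $\audit$ action.

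From the hub, $P_2$ is to play a \emph{trial} $w\,\is_{q^+}\is_{q^-}$ with $w\in R$. The core checks this with a deterministic automaton. An action that cannot be continued to a trial leads to the hub with color $3$. Otherwise, the game returns to the hub after the first answer $\yes$ or at the end of the trial. The round $(\is_{q^+},\yes)$ has color $2$, the round $(\is_{q^-},\yes)$ has color $3$, and all other rounds of a trial have color $1$. A \emph{trial game} is the game $W$ for such a core, with $e=2$ and $\chi\in\{1,3\}$.

Fix a realization. During a trial, the \emph{mass} of a state $q$ is the probability that all answers so far were $\no$ and the current state is $q$. Let $\good(w)$ and $\bad(w)$ be the masses of $q^+$ and $q^-$ after $w$. They are the probabilities that the trial ends with color $2$ and $3$, respectively. They do not depend on the state in which the trial begins.

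\begin{lemma}
\label{lem:trial}
Consider a trial game and a realization.
\begin{enumerate}
\item[(a)] Let $w_1,w_2,\ldots\in R$ satisfy $\good(w_j)>0$ and $\sum_j\bad(w_j)/\good(w_j)<\infty$. Then $P_2$ wins almost surely from the hub by repeating, for $j=1,2,\dots$, the trial for $w_j$ until it ends with color $2$ or $3$.
\item[(b)] If $\bad(w)\ge\good(w)$ for all $w\in R$, then every controller loses almost surely.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Stage $j$ ends almost surely, and it ends with color $3$ with probability at most $\bad(w_j)/\good(w_j)$. By the Borel--Cantelli lemma, almost surely all but finitely many stages end with color $2$.

(b) It suffices to consider a pure controller and, by Lemma~\ref{lem:wrap}(b), plays that reach the hub. At each visit to the hub, consider the actions that the controller will play as long as the answers are $\no$. Color $2$ can occur before the next visit only if they begin with $w\,\is_{q^+}$ for some $w\in R$. Then color $2$ has probability $\good(w)$. Color $3$ has probability at least $\bad(w)$, whichever action comes next. By L\'evy's lemma, almost every play with infinitely many rounds of color $2$ also has infinitely many of color $3$.
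\end{proof}

\section{A live game without a winning controller}
\label{sec:sep}

We now build a trial game in which $P_2$ must submit ever better estimates of the bias $\theta$ of a hidden coin. Poor estimates make color $3$ more likely. The probability of color $2$ does not depend on $\theta$ at all, so successes are of no help in improving the estimates. An audit can be used to sample the coin, but we give audits the color $\chi=3$.

\paragraph{The blueprint.}
Let $X=\{g_0,g_1\}\cup\{0,1\}^2$. The states are the six elements of $X$, a primed copy of each, and $c_0,c_1,d_0,d_1,\dagger,z$. This makes $18$ states. We put $\dagger'=\dagger$.

Besides the actions of every blueprint, there is an action $\act{mv}(q,r)$ for all $q,r\ne z$, which sends $q$ to $r$. There are also two actions $\act{coin}$ and $\act{bias}$, each of which sends $c_0$ to $\{c_0,c_1\}$. These actions fix all states not mentioned. Up to its initial state, a realization is thus given by two numbers $p,\theta\in(0,1)$: the probabilities of moving from $c_0$ to $c_1$ under $\act{coin}$ and under $\act{bias}$. Let $T_\theta$ be the realization with $p=1/2$ and initial state $g_0$.

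\paragraph{Instructions.}
An \emph{instruction} is a function $f:X\times\{0,1\}^2\to X\cup\{\dagger\}$. We want to replace the state $x$ by $f(x,i,j)$, where $i$ is a fair bit and $j$ is an independent bit with $\Pr(j=1)=\theta$. For $b\in\{\act{coin},\act{bias}\}$, abbreviate
\[
b[q;r_0,r_1]=\act{mv}(q,c_0)\;b\;\act{mv}(c_0,r_0)\;\act{mv}(c_1,r_1).
\]
To execute $f$, play for each $x\in X$ in turn the word
\begin{gather*}
\act{coin}[x;d_0,d_1]\quad\act{coin}[d_0;\dagger,d_0]\quad\act{coin}[d_1;d_1,\dagger]\\
\act{bias}[d_0;f(x,0,0)',f(x,0,1)']\quad\act{bias}[d_1;f(x,1,0)',f(x,1,1)'],
\end{gather*}
and afterwards play $\act{mv}(x',x)$ for every $x\in X$. We identify $f$ with this word.

Suppose that all mass lies in $X\cup\{\dagger\}$. The first line moves the fraction $p(1-p)$ of the mass of $x$ to each of $d_0$ and $d_1$, and the rest to $\dagger$. The whole word therefore multiplies all masses in $X$ by $\lambda=2p(1-p)$ and then applies $f$ with fresh bits $i,j$ as desired. At its end, all mass lies in $X\cup\{\dagger\}$ again, and all answers have been $\no$.

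\paragraph{The trials.}
We use the following instructions. Each fixes the states not mentioned.
\begin{itemize}
\item $\act{init}$ sends $g_0$ to $(0,0)$ if $i=1$.
\item $\act{set}^1_y$, for $y\in\{0,1,\ast\}$, overwrites the first bit of a state in $\{0,1\}^2$ if $i=1$. The new bit is $y$, or $j$ if $y=\ast$. The instruction $\act{set}^2_y$ does the same to the second bit. We write $D_y=\act{set}^1_y\,\act{set}^2_y$.
\item $\act{cmp}$ sends a pair of equal bits to $(0,0)$ and a pair of different bits to $\dagger$. If $i=1$, it also sends $g_0$ to $g_1$ and $g_1$ to $\dagger$.
\end{itemize}
A \emph{block} is a word $D_{y_1}\cdots D_{y_l}\,D_\ast\,\act{cmp}$ with $l\ge0$ and $y_1,\dots,y_l\in\{0,1\}$. Its \emph{estimate} is $\xi=1-\sum_{t=1}^l y_t2^{t-l-1}$. Estimates are dense in $[0,1]$. Let $R$ consist of the words formed by $\go_{g_0}\,\act{init}$ followed by one or more blocks. Let $q^+=g_1$ and $q^-=(0,0)$, and let $G_\star$ be the resulting trial game with $\chi=3$.

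\begin{theorem}
\label{thm:sep}
The game $G_\star$ has colors in $\{1,2,3\}$ and is $18$-live. For $\Theta\subseteq(0,1)$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\Theta$ is countable (possibly finite);
\item[(ii)] some controller defeats $T_\theta$ for all $\theta\in\Theta$;
\item[(iii)] some controller wins with positive probability against $T_\theta$ for all $\theta\in\Theta$.
\end{enumerate}
In particular, no controller defeats all randomized $18$-transducers. A game with the same properties exists for every $k\ge18$.
\end{theorem}

\begin{proof}
The proof rests on two claims.
\begin{description}
\item[Claim 1:] Let $w\in R$ contain $\ell$ instructions and $N$ blocks, with estimates $\xi_1,\dots,\xi_N$. In every realization,
\[
\good(w)=\lambda^\ell\,\frac{N}{2^{N+1}},\qquad
\frac{\bad(w)}{\good(w)}=\frac1N\prod_{r=1}^N\bigl(1+(\theta-\xi_r)^2\bigr).
\]
\item[Claim 2:] Let $\tau$ be a controller started at the hub. Let $Z$ be the event that color $3$ never occurs and color $2$ occurs infinitely often. Then $Z$ has positive probability against $T_\theta$ for only countably many $\theta$.
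\end{description}
The starting state is irrelevant in Claim~2, since every first action other than $\go_{g_0}$ has color $3$.

\medskip\noindent\textbf{Proof of Claim 1.}
We omit the common factor $\lambda^\ell$. After $\act{init}$, both $g_0$ and $(0,0)$ have mass $1/2$. To get from $g_0$ to a final state $g_1$, exactly one of the $N$ instructions $\act{cmp}$ must draw $i=1$. This has probability $N2^{-N}$.

Now start a block with estimate $\xi$ in $(0,0)$. The two bits evolve independently. Before $D_\ast$, each equals $1$ with probability $1-\xi$. After it, this probability is $\zeta=(1-\xi+\theta)/2$. The block thus returns to $(0,0)$ with probability
\[
\zeta^2+(1-\zeta)^2=\tfrac12\bigl(1+(\theta-\xi)^2\bigr),
\]
and otherwise it ends in $\dagger$. Multiplying over the blocks proves the claim.

\medskip\noindent\textbf{Proof of Claim 2.}
Write $\bad_\theta$ for the function $\bad$ of $T_\theta$. By Claim~1, the function $\good$ is the same for all $T_\theta$. Let $\theta\ne\theta'$ and $\Delta=|\theta-\theta'|$. For every $\xi$ we have
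\[
\bigl(1+(\theta-\xi)^2\bigr)\bigl(1+(\theta'-\xi)^2\bigr)\ge1+\Delta^2/2 .
\]
Hence all $w\in R$ satisfy
\begin{equation}
\label{eq:two}
\max\bigl(\bad_\theta(w),\bad_{\theta'}(w)\bigr)\ge\kappa\cdot\good(w),
\quad\text{where }\kappa=\inf_{N\ge1}\frac{(1+\Delta^2/2)^{N/2}}N>0 .
\end{equation}

We now place the plays against all $T_\theta$ on one probability space. We may assume that $\tau$ always completes a trial after the round $(\is_{q^+},\no)$, since any other action has color $3$. Draw a pure controller according to $\tau$. Independently, draw $U_1,U_2,\dots$ uniformly from $[0,1]$.

Define a \emph{reference play}, which does not depend on $\theta$, as follows. Suppose that $i-1$ trials have been completed. If the controller, receiving answers $\no$, now plays $w_i\,\is_{q^+}$ for some $w_i\in R$, we say that trial $i$ exists. If $U_i<\good(w_i)$, we answer $\is_{q^+}$ with $\yes$. Otherwise we answer both $\is_{q^+}$ and $\is_{q^-}$ with $\no$. If the controller does anything else, it incurs color $3$ or never finishes the trial, and no further trials exist. Consider the events
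\begin{align*}
A_i&=\{\text{trial $i$ exists and }U_i<\good(w_i)\},\\
B_i^\theta&=\{\text{trial $i$ exists and }U_i>1-\bad_\theta(w_i)\}.
\end{align*}
They are disjoint, because $\good+\bad_\theta\le1$. Moreover, $T_\theta$ never answers $\yes$ within a word of $R$. If we change the last answer to $\yes$ in the first trial in which $B_i^\theta$ occurs, we therefore obtain the distribution of the play against $T_\theta$ up to its first round of color $3$. So the probability of $Z$ against $T_\theta$ equals the probability of
\[
Z_\theta=\{\text{infinitely many $A_i$ occur, and no $B_i^\theta$ occurs}\}.
\]

Let $\mathcal F_i$ be generated by the pure controller and $U_1,\dots,U_i$. For $\theta\ne\theta'$, inequality~\eqref{eq:two} gives
\[
\Pr(B_i^\theta\cup B_i^{\theta'}\mid\mathcal F_{i-1})\ge\kappa\Pr(A_i\mid\mathcal F_{i-1}).
\]
By L\'evy's lemma, $\Pr(Z_\theta\cap Z_{\theta'})=0$. Consequently, for each $n$, at most $n$ of the events $Z_\theta$ have probability at least $1/n$. The claim follows.

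\medskip\noindent\textbf{Proof of the theorem.}
Fix a realization. If a word has $N$ blocks whose estimates are all within $1/N$ of $\theta$, then Claim~1 gives $\bad/\good\le(1+N^{-2})^N/N\le3/N$. Taking $N=2^j$ in Lemma~\ref{lem:trial}(a), we see that $P_2$ wins almost surely from the hub. By Lemma~\ref{lem:wrap}(c), $G_\star$ is $18$-live.

Now (i) implies (ii) by Theorem~\ref{thm:countable}(b), and (ii) implies (iii). Assume (iii), with controller $\sigma$. By Lemma~\ref{lem:wrap}(b), almost every winning play against $T_\theta$ has a prefix that ends at the hub and after which $Z$ holds. So for each $\theta\in\Theta$, there is a history $\alpha$ ending at the hub such that the continuation of $\sigma$ after $\alpha$ achieves $Z$ against $T_\theta$ with positive probability. There are countably many histories, and by Claim~2 each serves countably many $\theta$. This proves (i).

For $k>18$, add states labeled $\no$, with their own $\go$ and $\is$ actions, that the trials never use. The proof is unchanged.
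\end{proof}

Thus, in $G_\star$, one controller defeats every $18$-state environment with rational probabilities. Yet that controller, like every other, loses almost surely if $\theta$ is drawn uniformly at random. Neither memory nor computational power helps, since the theorem places no restriction on controllers.

\section{General parity games against randomized adversaries}
\label{sec:undec}

We finally show that with the colors $1,2,3$, five states make both problems undecidable. In contrast, for fixed $k$ and fixed alphabets there are only finitely many deterministic transducers, so the liveness test of~\cite{RET} runs in polynomial time.

\paragraph{Counter programs.}
Consider words over $\act{inc}_i,\act{dec}_i,\act{zero}_i$ for $i\in\{1,2\}$. They act on two \emph{integer} counters, which start at $0$. A word is \emph{valid} if counter $i$ is $0$ at every occurrence of $\act{zero}_i$.

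From a two-counter machine, we can compute a regular language $P$ of words ending in $\act{zero}_1\act{zero}_2$ that contains a valid word exactly if the machine halts from zero counters. This halting problem is undecidable~\cite{Min}. We use Minsky's encoding, in which the first counter holds $2^x3^y$ when the machine's counters are $x$ and $y$. For $c\in\{2,3\}$, take the expressions
\begin{align*}
&(\act{dec}_1\,\act{inc}_2^c)^*\,\act{zero}_1\,(\act{dec}_2\,\act{inc}_1)^*\,\act{zero}_2,\\
&(\act{dec}_1^c\,\act{inc}_2)^*\,\act{zero}_1\,(\act{dec}_2\,\act{inc}_1)^*\,\act{zero}_2,\\
&\textstyle\bigcup_{0<r<c}(\act{dec}_1^c\,\act{inc}_2)^*\,\act{dec}_1^r\,\act{zero}_1\,\act{inc}_1^r\,(\act{dec}_2\,\act{inc}_1^c)^*\,\act{zero}_2 .
\end{align*}
Their valid executions respectively multiply by $c$, divide by $c$ without remainder, and confirm that $c$ is not a divisor. We connect them along the control graph of the machine, begin with $\act{inc}_1$, and append $\act{dec}_1^*\,\act{zero}_1\act{zero}_2$ at the halting state.

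\paragraph{The blueprint.}
The states are $r_0,r_1,r_2,g,z$. Besides the actions of every blueprint, there are the following ones, each fixing the states not mentioned:
\begin{itemize}
\item $\act{tick}$ sends $g$ to $\{g,z\}$, and $\act{fork}$ sends $g$ to $\{g,r_0\}$;
\item $\act{swap}_i$ exchanges $g$ and $r_i$, for $i\in\{0,1,2\}$;
\item $\act{mix}_I$ sends each $r_i$ with $i\in I$ to $\{r_j:j\in I\}$, where $I$ is $\{0,1\}$, $\{0,2\}$ or $\{0,1,2\}$;
\item $\act{merge}$ sends $r_1$ and $r_2$ to $r_0$.
\end{itemize}
This blueprint does not depend on the machine. Let $T^*$ be its realization with uniform distributions.

Write $\mu_0,\mu_1,\mu_2,\mu_g$ for the masses of $r_0,r_1,r_2,g$. Put $t_g=\act{tick}$ and $t_i=\act{swap}_i\,\act{tick}\,\act{swap}_i$. In any realization, let $p\in(0,1)$ be the probability that $\act{tick}$ stays in $g$. Then, for $q\in\{0,1,2,g\}$, the word $t_q$ multiplies $\mu_q$ by $p$ and leaves the other three masses unchanged.

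\paragraph{The trials.}
We store counter $i$ in the ratio $\mu_i/\mu_0$ and replace its zero test by mixing $r_0$ and $r_i$. In $T^*$, mixing equal masses has no effect, whereas mixing unequal masses increases their product. Define a morphism $\mathrm{enc}$ by
\[
\act{inc}_i\mapsto t_i^6\,t_g^2,\qquad
\act{dec}_i\mapsto t_0^6\,t_{3-i}^6\,t_g^4,\qquad
\act{zero}_i\mapsto\act{mix}_{\{0,i\}},
\]
and let
\[
R=\go_g\;\act{fork}\;\bigl(\act{mix}_{\{0,1,2\}}\;\mathrm{enc}(P)\;t_0t_1t_2\bigr)^+\;\act{merge}.
\]
We call each pass through the parenthesis a \emph{repetition}. Let $G_P$ be the trial game with $q^+=g$, $q^-=r_0$ and $\chi=1$.

\begin{theorem}
\label{thm:undec}
If $P$ contains a valid word, then $G_P$ is $5$-live and one controller defeats all randomized $5$-transducers. Otherwise, every controller loses almost surely against $T^*$.
Consequently, for every fixed $k\ge5$, the liveness and synthesis problems are undecidable for games with colors in $\{1,2,3\}$, even over fixed alphabets with $|\Sigma|=2$.
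\end{theorem}

\begin{proof}
\textbf{Case 1: $P$ contains a valid word $u$.}
Let $w_N\in R$ consist of $N$ repetitions that all use $u$. Fix any realization, and let $\rho\in(0,1)$ be the probability that $\act{fork}$ stays in $g$. Let $n_q$ count the words $t_q$ played so far. Since $u$ ends with both counters at zero, the following holds between encoded instructions and between repetitions:
\begin{align*}
n_i-n_0&=6\cdot(\text{value of counter }i)\qquad(i=1,2),\\
n_0+n_1+n_2-3n_g&=3\cdot(\text{number of completed repetitions}).
\end{align*}
As $u$ is valid, the numbers $n_i$ with $i\in I$ agree whenever $\act{mix}_I$ is played. This action preserves $\sum_{i\in I}\mu_i$, whatever its probabilities are. Hence the sum
\[
\mu_0\,p^{-n_0}+\mu_1\,p^{-n_1}+\mu_2\,p^{-n_2}
\]
keeps the value $1-\rho$ from $\act{fork}$ until $\act{merge}$. At the end, $n_0=n_1=n_2=n_g+N$. Therefore
\[
\good(w_N)=\rho\,p^{n_g}>0,\qquad\frac{\bad(w_N)}{\good(w_N)}=\frac{1-\rho}\rho\,p^N .
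\]
These ratios are summable in every realization. By Lemmas~\ref{lem:trial}(a) and~\ref{lem:wrap}(c), $G_P$ is $5$-live.

The words $w_N$ do not depend on the realization. Consider the controller that follows the script, then plays as in Lemma~\ref{lem:trial}(a), and inserts an audit with uniformly random actions before every trial. Against a realization, it reaches the hub almost surely. The audits have color $1$ and do not affect the trials, so it wins almost surely. Against any other transducer, a play that stays in the demonstration is won. In the remaining plays every trial is finite, so audits recur until the paradise is reached. By Lemma~\ref{lem:wrap}(a), this happens almost surely.

\medskip\noindent\textbf{Case 2: $P$ contains no valid word.}
Let $T^*$, for which $p=1/2$, read any $w\in R$. We follow the quantity
\[
\Phi=\frac{\mu_0\,\mu_1\,\mu_2}{\mu_g^3}.
\]
After the first $\act{mix}_{\{0,1,2\}}$, we have $\mu_0=\mu_1=\mu_2=1/6$ and $\mu_g=1/2$, so $\Phi=1/27$. The encodings of $\act{inc}_i$ and $\act{dec}_i$ preserve $\Phi$. A mixing action replaces some masses by their mean, which cannot decrease $\Phi$. The word $t_0t_1t_2$ divides $\Phi$ by $8$.

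Each repetition starts by making $\mu_0,\mu_1,\mu_2$ equal, and it then encodes a word that is not valid. Up to the first failing zero test of that word, $\mu_i/\mu_0=64^{-x_i}$, where $x_i$ is the value of counter $i$. The failing test thus averages two masses $\mu$ and $\mu'$ with $\mu\ge64\mu'$. It multiplies $\Phi$ by
\[
\frac{(\mu+\mu')^2}{4\mu\mu'}\ge\frac{\mu}{4\mu'}\ge16 .
\]
Hence $\Phi\ge1/27$ at the end of every repetition. With the masses just before $\act{merge}$, the inequality of arithmetic and geometric means gives
\[
\bad(w)=\mu_0+\mu_1+\mu_2\ge3\,\Phi^{1/3}\mu_g\ge\mu_g=\good(w).
\]
By Lemma~\ref{lem:trial}(b), every controller loses almost surely against $T^*$. In particular, $G_P$ is not $5$-live.

\medskip
The game $G_P$ is computable from the machine, which proves undecidability for $k=5$. For $k>5$, add unused states to the blueprint as in Theorem~\ref{thm:sep}. The alphabets depend only on $k$.
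\end{proof}

The gap between the two cases makes the result insensitive to several choices in our definitions. Both problems remain undecidable if environments must have rational probabilities. They also remain undecidable if winning almost surely is weakened to winning with positive probability, or with at least any fixed positive probability.

\section{Conclusion}
\label{sec:concl}

Against deterministic environments with bounded memory, liveness is decidable and guarantees a controller for every parity condition. We showed that against randomized environments, both properties persist for colors in $\{0,1,2\}$ and both fail for the colors $1,2,3$. What liveness still guarantees in general is adaptation to any countable set of environments, and Theorem~\ref{thm:sep} shows that countability cannot be dropped. The obstacle is that a controller may need to know a probability with unbounded precision, while the winning condition allows it only finitely many of the experiments that measure it.

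Several questions remain open. We do not know the least $k$ for which adaptation or decidability fails, and the values $18$ and $5$ are only upper bounds. For colors in $\{0,1,2\}$, we determined the complexity of liveness but proved only decidability of synthesis. Finally, our constructions leave the environment no spare states. It would be interesting to know whether liveness for a sufficiently larger number of states yields a controller against all randomized $k$-transducers.

\end{document}
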